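# Discarding data in soft-margin Support Vector Classification: exact conditions, a certified test and matching hardness

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study which training data can become support vectors of a soft-margin classifier after $k$ new observations arrive. Del Favero et al. answered this question for separable data and left the non-separable case open. We give a necessary and sufficient condition for every $k$ and every convex input domain. On a ball of fixed dimension it can be checked in polynomial time. For inputs of norm at most $R$, in any feature space, we show that one retraining either certifies that a datum is $k$-step discardable, or exhibits $K\ge 2k$ new data that bring its functional margin to at most $1+2\rho$. Here $\rho=(k/K)\min\{kCR^2,B\}$, $C$ is the regularization parameter and $B\ge1$ bounds the current decision function. On Euclidean balls of unrestricted dimension, replacing the factor 2 by a small absolute constant makes the task NP-hard, provided $\rho\le1$, $B\ge4$ and $k\le K^{1-\sigma}$ for a fixed $\sigma>0$. In particular, for $n$ data in such a ball and an absolute $c>0$, it is NP-hard to tell whether one new observation turns a datum into a support vector or $cn$ observations do not.**

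*Index Terms*— **support vector machines, potential support vectors, incremental learning, safe screening, computational complexity**

## I. Introduction

A learner with limited memory or bandwidth must decide which observations to keep before it has seen all of them. For a support vector machine (SVM), keeping the current support vectors (SVs) is not enough, since an inactive datum may become active when the training set grows.

Del Favero, Varagnolo, Dinuzzo, Schenato and Pillonetto [1] call a datum a *$k$-step potential support vector* (PSV) if $k$ new data can make it a SV. Their main result [1, Prop. 4] assumes that present and future data are separable. It states that the PSV property does not depend on $k$ and reduces to a linear feasibility problem. The journal version [2] also assumes separability. For non-separable data, [1] offers a sufficient condition for $k=1$ and a heuristic, and poses the search for $k$-step conditions as an open problem.

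Related guarantees come from safe screening. The rules of [3] identify non-SVs of a fixed training set. The bounds of [4], [5] locate the solution after a given modification of the data, and [6] treats uncertain weights on the existing data. In our problem the locations and labels of the new data are unknown.

This brings the problem close to data poisoning. Koh, Steinhardt and Liang [7] show that, on convex domains, any SVM reachable by insertions is reachable using two distinct points with fractional multiplicities. Bounds on the loss under poisoning appear in [8], and [9], [10] study how many insertions reach a prescribed model. A PSV test must instead consider a whole half-space of models. Exact certification by mixed-integer programming is studied in [11]. NP-hardness is known for SVMs with outlier removal [12], and for the least number of label changes after which some consistent linear classifier gives a test point a chosen label [13]. The latter work also inserts copies of the test point to obtain an upper bound on that number. To our knowledge, none of these works determines how accurately the $k$-step PSVs of a soft-margin SVM can be identified in polynomial time.

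This paper removes the separability assumption from the theory of [1], for both soft-margin formulations considered there. Its contributions are the following.

- We characterize the $k$-step PSVs on any convex domain, and decide the condition in polynomial time on balls of fixed dimension (Propositions 4 and 5).
- On bounded domains, we show that retraining with mislabeled copies of a datum bounds the effect on it of *every* set of $k$ new data. This gives a safe selection algorithm with an explicit bound on its conservativeness (Proposition 6).
- We prove that this bound is optimal up to an absolute constant unless P = NP, on Euclidean balls and in the parameter range stated in the abstract (Proposition 7). Under the same complexity assumption, the linear programming test of [1] has no exact polynomial-time counterpart in unrestricted dimension, even for $k=1$.

Section II fixes the notation and Section III defines the problem. Section IV contains the main results, Section V an example and Section VI the conclusions. All proofs are in the Appendix.

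## II. Notation and optimality conditions

We use the following notation.

- $\Omega\subseteq\mathbb R^d$ is the domain containing all present and future inputs.
- $\mathcal D=\{(x_j,y_j)\}_{j=1}^n$, with $y_j=\pm1$, is the training set, and contains both labels. Data sets may have repeated elements, and "$+$" denotes their union.
- $\bar x=(x,1)$, $\theta=(w,b)$ and $f_\theta(x)=w^Tx+b$.
- The *score*, or functional margin, of $(x,y)$ is $yf_\theta(x)$.

Given $C>0$ and $\beta\ge0$, a *solution for $\mathcal D$* is a minimizer of

$$F_{\mathcal D}(\theta)=\frac12\|w\|^2+\frac\beta2b^2+C\sum_{j=1}^n\max\{0,1-y_jf_\theta(x_j)\}.\tag{1}$$

The values $\beta=0$ and $\beta=1$ give problems (7) and (8) of [1]. Solutions exist because both labels occur.

Weights $\alpha_j\in[0,C]$ are *admissible at $\theta$* if $\alpha_j=C$ for data of score less than 1 and $\alpha_j=0$ for data of score greater than 1. The subdifferential of (1) is

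$$\partial F_{\mathcal D}(\theta)=\Big\{(w,\beta b)-\sum_j\alpha_jy_j\bar x_j:\ \alpha\text{ admissible at }\theta\Big\}.\tag{2}$$

Thus $\theta$ is a solution if and only if some admissible weights satisfy

$$w=\sum_j\alpha_jy_jx_j,\qquad \beta b=\sum_j\alpha_jy_j.\tag{3}$$

Such weights are dual optimal, so they are admissible and satisfy (3) at every solution. In particular, the solution is unique if one of them lies in $(0,C)$.

Likewise, $\theta$ is a solution for $\mathcal D+\mathcal D^*$ if and only if some admissible weights on $\mathcal D^*$ satisfy

$$\sum_{j\in\mathcal D^*}\alpha_jy_j\bar x_j\in\partial F_{\mathcal D}(\theta).\tag{4}$$

## III. Soft-margin classification and k-step PSVs

As in [1], a SV is a datum on or inside its margin, that is, one of score at most 1.

**Definition 1.** A vector $\theta$ is *$k$-reachable* if it is a solution for $\mathcal D+\mathcal D^*$, for some set $\mathcal D^*$ of at most $k$ labeled points of $\Omega$. We write $x_i\in\mathrm{PSV}_k(\mathcal D)$ if $y_if_\theta(x_i)\le1$ for some $k$-reachable $\theta$. Otherwise $x_i$ is *$k$-step discardable*, written $x_i\in\mathrm{Disc}_k(\mathcal D)$.

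We allow fewer than $k$ new data so that a discarded datum remains irrelevant while they arrive.

**Definition 2.** The *worst $k$-step score* and the *horizon* of $x_i$ are

$$\mu_k(i)=\inf\{y_if_\theta(x_i):\theta\text{ is $k$-reachable}\},\qquad \kappa_i=\min\{k\ge0:x_i\in\mathrm{PSV}_k(\mathcal D)\}.$$

If $\mu_k(i)<1$ then $x_i$ is a $k$-step PSV, and if $\mu_k(i)>1$ it is $k$-step discardable.

**Proposition 3.**

1. Deleting all of $\mathrm{Disc}_k(\mathcal D)$ leaves the set of solutions for $\mathcal D+\mathcal D^*$ unchanged, for every set $\mathcal D^*$ of at most $k$ labeled points of $\Omega$.
2. $\kappa_i\le n$ for all $i$.
3. If $\Omega=\mathbb R^d$, then $\kappa_i\le1$ for all $i$.

By item 3, a soft-margin discardability rule, including [1, Prop. 6], can certify a datum only if future inputs are restricted. This is why $\Omega$ is part of the problem.

## IV. Potential support vectors without separability

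### A. Necessary and sufficient conditions

The next result reduces the search over $k$ new inputs to a search over four. It is a version with integer multiplicities of the merging argument in [7, Thm. 1].

**Proposition 4.** Let $\Omega$ be convex. The following assertions are equivalent:

1. $x_i\in\mathrm{PSV}_k(\mathcal D)$;
2. there exist $\theta$ with $y_if_\theta(x_i)\le1$ and, for $y=\pm1$, integers $p_y\ge0$, reals $\tau_y\in[0,C)$ and points $u_y,u_y'\in\Omega$ such that

$$\begin{gathered}
p_{+1}+p_{-1}+|\{y:\tau_y>0\}|\le k,\\
p_y\big(yf_\theta(u_y)-1\big)\le0,\qquad \tau_y\big(yf_\theta(u'_y)-1\big)=0\qquad(y=\pm1),\\
\sum_{y=\pm1}y\,\big(Cp_y\bar u_y+\tau_y\bar u'_y\big)\in\partial F_{\mathcal D}(\theta).
\end{gathered}\tag{5}$$

The number of real unknowns in (5) depends on neither $n$ nor $k$, which has the following consequence.

**Proposition 5.** Fix $d$ and let $\Omega=\{x\in\mathbb R^d:\|x\|\le R\}$. For rational data and rational $C,\beta,R$, all horizons $\kappa_i$, and hence all sets $\mathrm{PSV}_k(\mathcal D)$, can be computed exactly in polynomial time.

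### B. A certified algorithm for data selection

The exponent in Proposition 5 grows with $d$. We now give a test that needs only one retraining per datum. Here $\Omega$ need not be convex and may lie in any Hilbert space, so kernel classifiers are included.

Assume that $\|x\|\le R$ on $\Omega$. Let $\theta_0$ be a solution for $\mathcal D$, and let $B$ satisfy $|f_{\theta_0}|\le B$ on $\Omega$. For instance, $B=|b_0|+R\|w_0\|$ is valid. For integers $K>k\ge1$ put

$$\delta(k,K)=\min\left\{\frac{k^2CR^2}{K-k},\ \frac{k(1+B)}{K}\right\}.\tag{6}$$

**Proposition 6.** Under these assumptions, let $\varphi_i$ be the score of $(x_i,y_i)$ at any solution for $\mathcal D$ augmented with $K$ copies of $(x_i,-y_i)$. Then

$$\mu_K(i)\ \le\ \varphi_i\ \le\ \max\{-1,\ \mu_k(i)+\delta(k,K)\}.\tag{7}$$

In particular, $\varphi_i>1+\delta(k,K)$ implies $x_i\in\mathrm{Disc}_k(\mathcal D)$.

The two terms of (6) come from a monotonicity inequality, as in [3], [4], and from a comparison of losses, as in [8], [9]. We apply both at the retrained solution, which makes the error decrease with $K$.

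**Algorithm 1** Selection of data for $k$ future observations

1. Input: $\mathcal D$, $C$, $\beta$, $R$ and integers $K>k\ge1$.
2. Compute $\theta_0$, $B$ and $\delta(k,K)$.
3. For each $i$, compute $\varphi_i$ from the whole of $\mathcal D$. The $K$ copies can be represented by one datum with penalty $KC$.
4. Return $\mathcal S=\{x_i:\varphi_i\le1+\delta(k,K)\}$.

By (7),

$$\mathrm{PSV}_k(\mathcal D)\ \subseteq\ \mathcal S\ \subseteq\ \{x_i:\mu_K(i)\le1+\delta(k,K)\}.\tag{8}$$

Thus no $k$-step PSV is lost. Moreover, each retained datum comes with $K$ explicit observations that bring its score to at most $1+\delta(k,K)$.

### C. Computational limits

Define

$$\rho=\frac kK\min\{kCR^2,B\}.\tag{9}$$

If $K\ge2k$ and $B\ge1$, then $\delta(k,K)\le2\rho$. Rational convex quadratic programs are solvable in polynomial time [14]. Therefore Algorithm 1 distinguishes in polynomial time between

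$$\mu_k(i)<1\qquad\text{and}\qquad\mu_K(i)>1+2\rho.\tag{10}$$

The next result shows that, in a wide range of parameters, only the constant 2 can be improved. This holds whichever term attains the minimum in (9).

**Proposition 7.** There is an absolute constant $c>0$ with the following property. Fix rationals $C,R>0$, $\beta\ge0$ and $\sigma\in(0,1]$. Let $k=k(K)$ and $B=B(K)$ be integer functions, computable in time polynomial in $K$, such that for all large $K$

$$1\le k\le K^{1-\sigma},\qquad B\ge4,\qquad\rho\le1.$$

Given $K$ and a rational training set $\mathcal D$ in $\Omega=\{x\in\mathbb R^d:\|x\|\le R\}$, with $d$ part of the input, it is NP-hard to distinguish between

$$\mu_k(1)<1\qquad\text{and}\qquad\mu_K(1)>1+c\rho.\tag{11}$$

This remains true when $cn\le K\le n$, the solution $\theta_0$ for $\mathcal D$ is unique, $|f_{\theta_0}|\le B$ on $\Omega$, and $x_1$ is not a SV of $\mathcal D$.

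**Corollary 8.** For fixed rational $C,R>0$ and $\beta\ge0$, on the ball of radius $R$ with $d$ part of the input, it is NP-hard to distinguish

1. $\kappa_1=1$ from $\kappa_1>cn$;
2. $\mu_k(1)<1$ from $\mu_K(1)>1+c/4$, where $k=\lfloor\sqrt{K/(CR^2)}\rfloor$.

By Proposition 3, answering $0$ for current SVs and $n$ otherwise approximates the horizon within a factor $n$. Item 1 says that no polynomial-time algorithm achieves the factor $cn$ unless P = NP. Item 2 says that a small constant tolerance on the score still leaves a quadratic gap between $k$ and $K$. Algorithm 1 achieves a quadratic gap for every constant tolerance.

**Remark 9.** In the first case of (11), our construction adds exactly $k$ data, the resulting solution is unique, and $x_1$ receives weight $C$. The hardness therefore persists if one requires exactly $k$ new data, as in [1], or defines SVs by positive weights.

## V. An example

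Let $\Omega=[-2,2]$ and $C=1$. Let $\mathcal D$ consist of $(x_1,y_1)=(2,+1)$, $N$ copies of $(1,+1)$ and $N$ copies of $(-1,-1)$, with $N$ large. The solution is $(w,b)=(1,0)$, so we may take $B=2$. In the separable theory of [1], $x_1$ is discardable forever.

Add $K=\lfloor(2N-1)/3\rfloor$ copies of $(2,-1)$. Conditions (3) still hold at $(1,0)$, with weight 1 on each new datum and total weights $(1+3K)/2$ and $(1+K)/2$ on the positive and negative clusters. Hence $\varphi_1=2$, and Algorithm 1 discards $x_1$ for every $k<K/3$. The certified horizon is about $n/9$, while the true one is at most $n$.

For comparison, when $\beta=1$, strong convexity alone gives $\|\theta-\theta_0\|\le\sqrt5\,k$ for every $k$-reachable $\theta$. The resulting bound $\mu_k(1)\ge2-5k$ does not certify even one step.

## VI. Conclusions

For soft-margin classifiers, the $k$-step PSVs have an exact description on convex domains, computable in polynomial time on balls of fixed dimension. On balls of unrestricted dimension, even approximating the horizon within $cn$ is NP-hard. Retraining with mislabeled copies gives a safe test on every bounded domain. In the range of Proposition 7 its accuracy is optimal up to a constant, unless P = NP. The best constant remains open, as do the regimes $\rho>1$ and $k=K^{1-o(1)}$.

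## Appendix

### A. Proof of Proposition 3

*Item 1.* Let $Z$ be the set of solutions for $\mathcal D+\mathcal D^*$, and let $G$ be the objective after deletion. Let $U$ be the open set of those $\theta$ at which all deleted data have score greater than 1. Then $Z\subseteq U$, and $G=F_{\mathcal D+\mathcal D^*}$ on $U$.

The points of $Z$ are therefore local, hence global, minimizers of $G$, and $Z=U\cap\arg\min G$. So $Z$ is nonempty, closed and relatively open in the convex set $\arg\min G$. The two sets must coincide.

*Item 2.* Add $(x_j,-y_j)$ for every $j$. Then (3) holds at $\theta=0$ with all weights equal to $C$, and all scores are 0.

*Item 3.* Let $n_+$ and $n_-$ be the class sizes. By symmetry assume $n_+\ge n_-$. We add one positive datum, take $w=0$, and put $\nu=n_++1-n_-$.

If $\beta>C\nu$, take $b=C\nu/\beta$ and all weights equal to $C$. Otherwise take $b=1$, weight $C$ on each negative datum, and weight $(\beta+Cn_-)/(n_++1)\in(0,C]$ on each positive one.

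In both cases the weights are positive and admissible, the second equation of (3) holds, and all scores are at most 1. The first equation holds if the new input is $-\alpha_{n+1}^{-1}\sum_{j\le n}\alpha_jy_jx_j$. ∎

### B. Proof of Proposition 4

Assume assertion 2. For each $y$, add $p_y$ copies of $(u_y,y)$ with weight $C$ and, if $\tau_y>0$, one copy of $(u'_y,y)$ with weight $\tau_y$. By (5), at most $k$ data are added, their weights are admissible, and (4) holds. This proves assertion 1.

Conversely, take $\mathcal D^*$ and $\theta$ witnessing assertion 1, with weights satisfying (4). Delete the new data of weight zero, and treat each label $y$ separately.

The new data with weights in $(0,C)$ have score 1. If there are any, let $A$ be their total weight and $u'_y$ their weighted mean. This point belongs to $\Omega$ and has score 1. Replace these data by $\lfloor A/C\rfloor$ copies of $u'_y$ with weight $C$, and by one further copy with weight $\tau_y=A-C\lfloor A/C\rfloor$ if this is positive. This uses $\lceil A/C\rceil$ data, no more than before. If there are none, put $\tau_y=0$.

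Now let $p_y$ be the number of new data with label $y$ and weight $C$. Replace each of them by their mean $u_y\in\Omega$, which has score at most 1. Neither replacement changes the sum in (4). Choosing arbitrarily any point whose coefficient is zero, we obtain (5). ∎

### C. Proof of Proposition 5

By Proposition 3 it suffices to decide assertion 2 of Proposition 4 for each $k\le n$. Enumerate $p_{+1}$, $p_{-1}$ and the set $\{y:\tau_y>0\}$. Also enumerate the $O(n^{d+1})$ sign patterns of the affine functions $\theta\mapsto y_jf_\theta(x_j)-1$.

On each pattern, (2) is the translate by $(w,\beta b)$ of a fixed zonotope in $\mathbb R^{d+1}$ with at most $n$ generators. In fixed dimension, the patterns and a description of each zonotope by linear inequalities are computable in polynomial time [15].

Each case is thus a system of polynomially many equations and inequalities, of degree at most 3, in the $5d+3$ real unknowns $\theta,u_y,u'_y,\tau_y$. Feasibility of such systems in a fixed number of variables is decidable in polynomial time [16]. ∎

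### D. Proof of Proposition 6

Write $F=F_{\mathcal D}$, and let $\hat\theta$ be the solution defining $\varphi_i$. It is $K$-reachable, which proves the first inequality of (7).

For the second, assume $\varphi_i>-1$. The copies then have score $-\varphi_i<1$, so (4) gives

$$\hat g:=-KCy_i\bar x_i\in\partial F(\hat\theta).$$

Let $\theta$ be a solution for $\mathcal D+\mathcal D^*$ with $|\mathcal D^*|\le k$, and let $g\in\partial F(\theta)$ be the sum in (4). Put

$$\Delta=\varphi_i-y_if_\theta(x_i),\qquad r=\|w-\hat w\|.$$

We must show that $\Delta\le\delta(k,K)$, and may assume $\Delta>0$. Note that $\langle\hat g,\theta-\hat\theta\rangle=KC\Delta$.

The affine function $f_\theta-f_{\hat\theta}$ has absolute value $\Delta$ at $x_i$, hence at most $\Delta+2Rr$ on $\Omega$. It follows that $\langle g,\theta-\hat\theta\rangle\le kC(\Delta+2Rr)$. Since $F-\frac12\|w\|^2$ is convex,

$$r^2\le\langle g-\hat g,\theta-\hat\theta\rangle\le kC(\Delta+2Rr)-KC\Delta .$$

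Therefore $(K-k)C\Delta\le2kCRr-r^2\le k^2C^2R^2$, which gives the first term of (6).

Next, the subgradient inequality at $\hat\theta$ and the optimality of $\theta_0$ give

$$F(\theta)\ge F(\hat\theta)+KC\Delta\ge F(\theta_0)+KC\Delta.$$

The optimality of $\theta$ gives

$$F(\theta)\le F_{\mathcal D+\mathcal D^*}(\theta)\le F_{\mathcal D+\mathcal D^*}(\theta_0)\le F(\theta_0)+kC(1+B).$$

Hence $\Delta\le k(1+B)/K$, the second term of (6). ∎

### E. Proof of Proposition 7

We use the gap form of the hardness of vertex cover. It follows from the PCP theorem [17] and the reductions of [18], [19].

*There is a rational constant $\eta\in(0,1)$ for which the following problem is NP-hard. Given an integer $h\ge0$ and a graph $(V,E)$ with $m$ vertices and maximum degree at most 3, distinguish the case in which some vertex cover has size at most $h$ from the case in which every vertex cover has size at least $h+\eta m$.*

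We may assume

$$h+\eta m\le\min\{m,|E|\},\tag{12}$$

since otherwise the second case is impossible. We prove the proposition with $c=\eta/800$.

Encoding a graph problem by violated linear inequalities is a known device, see [20], [13]. Here we make the bias equation in (3) count the violated inequalities. With a small cover, $k$ insertions push $b$ below 1. Without one, $K$ insertions cannot.

**Step 1: parameters.** Dividing all inputs by $R$ and replacing $(C,\beta)$ by $(CR^2,\beta R^2)$ preserves scores and $\rho$. So assume $R=1$.

Take $K=\max\{K_0,m^{\lceil1/\sigma\rceil}\}$. The constant $K_0$ is chosen so that the hypotheses on $k,B,\rho$ hold and $KC\ge\beta+4$. With $\Lambda=\min\{kC,B\}$ we then have $km\le K$ and $k\Lambda=\rho K\le K$. Define

$$M=\Big\lceil\frac{5K}{\eta m}\Big\rceil,\qquad \ell=\lceil\sqrt m\rceil,\qquad L=\max\Big\{1,\frac\Lambda4\Big\},$$

$$\varepsilon=\frac{k}{4M\ell},\qquad\lambda=\frac{\Lambda}{8\ell},\qquad\gamma=\varepsilon\lambda=\frac{k\Lambda}{32M\ell^2}.$$

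From $5K\le\eta mM\le6K$ and $m\le\ell^2\le4m$ we get

$$\varepsilon\le\frac1{20},\qquad \frac{\eta\rho}{768}\le\gamma\le\frac1{160}.\tag{13}$$

We also have

$$2L^2+\tfrac12LkC\le KC.\tag{14}$$

Indeed, if $L=1$ this follows from $KC\ge4$ and $k\le K$. Otherwise $L=\Lambda/4\le kC/4$, and the left side is at most $LkC\le KC/4$.

**Step 2: the training set.** Let $e_u$, $u\in V$, be the standard basis of $\mathbb R^m$. Put $a_u=e_u$ for each vertex $u$, and $a_{uu'}=-(e_u+e_{u'})$ for each edge $uu'$.

Inputs lie in $\mathbb R^m\times\mathbb R\times\mathbb R$, and we write $w=(v,s,t)$. The set $\mathcal D$ consists of the following groups.

| Group | Input | Label | Copies | Score |
|---|---|---|---|---|
| $x_1$ | $(0,\gamma/2,0)$ | $+1$ | $1$ | $b+\gamma s/2$ |
| $P_j$, $j\in V\cup E$ | $(\varepsilon a_j,0,0)$ | $+1$ | $M$ each | $b+\varepsilon a_j^Tv$ |
| $O$ | $(0,0,0)$ | $-1$ | $hM$ | $-b$ |
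| $S$ | $(0,-1,0)$ | $-1$ | $2K$ | $s-b$ |
| $T$ | $(0,0,-1/L)$ | $-1$ | $K$ | $t/L-b$ |

All inputs are rational and lie in the unit ball. Since $|E|\le3m/2$ and $h\le m$,

$$K\le n\le1+\tfrac72mM+3K\le25K/\eta .$$

So the construction takes polynomial time, and $cn\le K\le n$. Below, the total weight of a group is always shared equally among its copies.

**Step 3: the solution for $\mathcal D$.** Take $v=0$, $s=2$, $t=2L$ and $b=1$. The groups $P_j$, $S$, $T$ have score 1, the group $O$ has score $-1$, and $x_1$ has score $1+\gamma$.

Assign total weights $0$ to $x_1$, $hMC$ to $O$, $2$ to $S$ and $2L^2$ to $T$. Assign $A$ to each edge group and $\deg(u)A$ to each vertex group $P_u$, where

$$3|E|A=\beta+hMC+2+2L^2 .$$

The vertex and edge contributions to $v$ cancel, and (3) holds. By (14) and (12), the right side above is at most $hMC+2KC\le|E|MC$. Hence $3A\le MC$, and all weights are admissible.

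The weights in $S$ lie in $(0,C)$, so this solution is unique. The datum $x_1$ is not a SV. On the unit ball,

$$|f_{\theta_0}|\le1+2\sqrt{1+L^2}\le4L\le B.$$

**Step 4: graphs with a small cover.** Suppose that some cover has size at most $h$, and enlarge it to a cover $W$ of size exactly $h$. Set

$$v_u=\begin{cases}-2\lambda,&u\in W,\\ \lambda,&u\notin W,\end{cases}\qquad b=1-\gamma,\qquad s=1+b,\qquad t=L(1+b).$$

The scores, and the total weights we assign, are as follows.

| Group | Score | Total weight |
|---|---|---|
| $x_1$ | $1-\gamma^2/2$ | $C$ |
| $P_u$, $u\in W$ | $1-3\gamma$ | $A_u=MC$ |
| $P_u$, $u\in V\setminus W$ | $1$ | $A_u=A'$ |
| $P_j$, $j\in E$ | $1$ or $1+3\gamma$ | $0$ |
| $O$ | $-b$ | $hMC$ |
| $S$ | $1$ | $s$ |
| $T$ | $1$ | $A_T=L(t+kC/2)$ |

Here $A'$ is defined by

$$(m-h)A'=\beta b+s+A_T+(k-1)C.\tag{15}$$

By (14), $A_T\le KC$. The right side of (15) therefore lies in $[0,3KC]$, while $(m-h)M\ge5K$ by (12). So $0\le A'\le MC$, and all the listed weights are admissible.

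Define

$$\xi=\frac1{kC}\Big(\varepsilon\sum_{u\in V}A_ue_u-v\Big),\qquad x^*=\Big(\xi,\ \frac{\gamma}{2k},\ \frac12\Big).$$

We have

$$\Big\|\varepsilon\sum_uA_ue_u\Big\|\le\varepsilon MC\sqrt m\le\frac{kC}4,\qquad \|v\|\le2\lambda\sqrt m\le\frac\Lambda4\le\frac{kC}4 .$$

Hence $\|\xi\|\le1/2$ and $\|x^*\|<1$.

Let $\mathcal D^*$ consist of $k$ copies of $(x^*,-1)$. Since $\|v\|\le L\le t$, their score is

$$-\Big(b+\xi^Tv+\frac{\gamma s}{2k}+\frac t2\Big)\le-b<1 .$$

Give each of them weight $C$, which is admissible. The three blocks of the first equation in (3) read

$$v=\varepsilon\sum_uA_ue_u-kC\xi,\qquad s=s+\frac{C\gamma}2-kC\frac{\gamma}{2k},\qquad t=\frac{A_T}L-\frac{kC}2 .$$

All three hold by construction, and the second equation in (3) is (15).

We have thus found a solution for $\mathcal D+\mathcal D^*$. It is unique because the weights in $S$ lie in $(0,C)$. Consequently $\mu_k(1)\le1-\gamma^2/2<1$.

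**Step 5: graphs without a small cover.** Suppose that every cover has size at least $h+\eta m$. Let $(v,s,t,b)$ be any $K$-reachable solution, with weights satisfying (3) for the enlarged data set.

Let $J=\{j\in V\cup E:a_j^Tv\le0\}$. An edge with neither endpoint in $J$ belongs to $J$. So the vertices in $J$, together with one endpoint of each edge in $J$, form a cover. Thus $|J|\ge h+\eta m$.

Suppose that $b<1$. Then every datum in a group $P_j$ with $j\in J$ has score less than 1, and hence weight $C$. Including the new data, there are at most $hM+4K$ negative data. The second equation of (3) gives

$$\beta\ge\beta b\ge C\big((h+\eta m)M-hM-4K\big)\ge KC>\beta,$$

a contradiction. Hence $b\ge1$.

We next show that $s\ge2$. This is clear if $s-b\ge1$. Otherwise all data in $S$ have weight $C$, and they contribute $2KC$ to the equation for $s$. The contribution of $x_1$ is nonnegative, and that of the new data is at least $-KC$. So $s\ge KC\ge2$.

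The score of $x_1$ is therefore at least $1+\gamma$. By (13), $\mu_K(1)\ge1+\gamma>1+c\rho$. ∎

### F. Proof of Corollary 8

For item 1, apply Proposition 7 with $k=1$, $B=4$ and $\sigma=1$. The first case of (11) gives $\kappa_1=1$, since $x_1$ is not a SV of $\mathcal D$. The second gives $\kappa_1>K\ge cn$.

For item 2, take the stated $k$, with $B=\max\{4,\lceil kCR^2\rceil\}$ and $\sigma=1/3$. For large $K$ we have $1\le k\le K^{2/3}$ and $\rho=k^2CR^2/K\in[1/4,1]$, so Proposition 7 applies. ∎
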